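\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Computing the Bottleneck Decomposition without Maximum Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bottleneck Decomposition without Maximum Flow}
\institute{}
\maketitle

\begin{abstract}
Fair allocations in a resource exchange network can be built from the
\emph{bottleneck decomposition} of its graph.
Yan and Zhu showed that this decomposition can be computed in
$O(n^6\log(nU))$ time for a graph with $n\geq 2$ vertices and positive
integer weights at most $U$, when arithmetic operations have unit cost.
We give a short, self-contained proof of their theorem.
Each maximal bottleneck is found by a single loop, which sorts the deficits
of the agents and moves resource across the largest gap.
One inequality on the sum of squared deficits bounds the number of iterations.
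The proof uses no maximum flow, augmenting path, duality theorem or binary
search.

\keywords{Bottleneck Decomposition \and Resource Exchange \and
Polynomial Algorithm \and Potential Function}
\end{abstract}

\section{Introduction}\label{sec1}
In a peer-to-peer system, participants offer idle resources such as bandwidth
and expect a fair return.
The system is modeled by an undirected graph $G=(V,E;w)$, in which agent $u$
divides $w_u$ units of resource among its neighbors.
A group $S$ of agents contributes $w(S)$ units and can receive at most the
weight $w(\Gamma(S))$ of its neighborhood.
The groups with the smallest ratio $w(\Gamma(S))/w(S)$ are called
\emph{bottlenecks}.

Wu and Zhang~\cite{WZ} defined the \emph{bottleneck decomposition} by
repeatedly removing the largest bottleneck together with its neighborhood,
and they derived a market equilibrium from it.
Yan and Zhu~\cite{YZ} related this equilibrium to the lexicographic fairness
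of Georgiadis \emph{et al.}~\cite{GIT}.
Their main result~\cite[Theorem 3]{YZ} is that the decomposition can be
computed in $O(n^6\log(nU))$ time, where $n=|V|$ and the weights are positive
integers at most $U$.
They locate the smallest ratio by binary search over minimum cuts, and then
extract the largest bottleneck from a second, perturbed network.
Both phases call the Edmonds--Karp algorithm.

Other routes to this theorem are available.
The shortest that we know replaces binary search by Dinkelbach's
iteration~\cite{D}, as Devanur \emph{et al.}~\cite{DPSV} do to find tight
sets in a Fisher market.
It needs a translation of vertex sets into cuts, the max-flow min-cut
theorem, a flow algorithm with a polynomial bound, a bound on the outer
iteration, and a way to extract the largest minimizer.
Chan and Xue~\cite{CX} observe that the bottleneck decomposition can also be
recovered from the density decomposition, which goes back to
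Fujishige~\cite{F} and can be computed by parametric flow~\cite{GGT}.
For related unweighted problems, flows have been avoided through the
convergence theory of the Sinkhorn iteration~\cite{HHS} and of accelerated
random coordinate descent~\cite{NE}.

In this paper we prove the theorem of Yan and Zhu, under the same assumptions
and with the same bound, without invoking any earlier result.
We keep an allocation and a candidate set $B$, and give every agent a target
according to the ratio of $B$.
The agents above the largest gap in the sorted deficits then take resource
from the others.
If they cannot take enough, their own ratio is a better target.
The sum of squared deficits falls geometrically in both cases.
Thus one computation replaces both the analysis of a flow algorithm and the
analysis of the search around it.
The gain is in simplicity only, as the best flow methods are faster.

The closest earlier technique is the matrix scaling algorithm of Linial,
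Samorodnitsky and Wigderson~\cite{LSW}, from which we take the largest gap
rule and the squared error potential.
Our Lemma~\ref{progress} is an additive counterpart of the sharper analysis
of that algorithm by Dadush and Ramachandran~\cite{DR}.
There the targets are fixed, and a set that cannot be served certifies
infeasibility.
What we add is that, when only deficits are counted, such a set can trigger
Dinkelbach's update and the \emph{same} potential pays for the step.
The idea of enforcing maximality by a perturbation comes from~\cite{YZ},
although our perturbation is different.

Section~\ref{sec2} gives the definitions.
Section~\ref{sec3} presents the algorithm and proves the theorem, and
Section~\ref{sec4} concludes.

\section{Preliminary}\label{sec2}
Let $G=(V,E;w)$ be an undirected graph with $n$ vertices, not necessarily
connected.
As in~\cite{YZ}, the weights $w_v$ are positive integers at most $U$, and an
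arithmetic operation takes unit time.
We only need operations on integers of $O(\log(nU))$ bits.
For $S\subseteq V$, let $w(S)=\sum_{v\in S}w_v$, and let $\Gamma(S)$ be the
set of vertices with a neighbor in $S$; it may intersect $S$.
The \emph{$\alpha$-ratio} of a nonempty set $S$ is
$\alpha(S)=w(\Gamma(S))/w(S)$, and $\alpha^*$ is the least $\alpha$-ratio.
We write $W=w(V)\leq nU$.

\begin{definition}[\textbf{Maximal Bottleneck}]
A nonempty set $B\subseteq V$ is a \emph{bottleneck} if $\alpha(B)=\alpha^*$.
It is \emph{maximal} if no other bottleneck contains it.
\end{definition}

The following fact is known~\cite{WZ}. We include the standard proof.

\begin{proposition}\label{union}
The union $B^*$ of all bottlenecks is a bottleneck, and hence is the unique
maximal bottleneck.
\end{proposition}
\begin{proof}
The function $f(S)=w(\Gamma(S))-\alpha^*w(S)$ is nonnegative on all subsets
of $V$.
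Let $S$ and $T$ be bottlenecks.
Since $\Gamma(S\cup T)=\Gamma(S)\cup\Gamma(T)$ and
$\Gamma(S\cap T)\subseteq\Gamma(S)\cap\Gamma(T)$, we have
$f(S\cup T)+f(S\cap T)\leq f(S)+f(T)=0$.
So $f(S\cup T)=0$.
\qed
\end{proof}

\begin{definition}[\textbf{Bottleneck Decomposition}]\label{BD}
Let $G_1=G$.
As long as $G_i$ has a vertex, let $B_i$ be its maximal bottleneck, let $C_i$
be the neighborhood of $B_i$ in $G_i$, and obtain $G_{i+1}$ from $G_i$ by
deleting $B_i\cup C_i$.
The resulting pairs $(B_1,C_1),\ldots,(B_k,C_k)$ form the
\emph{bottleneck decomposition} of $G$.
\end{definition}

For example, take the path $v_1v_2v_3v_4$ with weights $2,1,1,2$.
Its bottlenecks are $\{v_1\}$, $\{v_4\}$ and $\{v_1,v_4\}$, with
$\alpha^*=\frac12$.
Its decomposition is the single pair $(\{v_1,v_4\},\{v_2,v_3\})$.

\section{Computation of Bottleneck Decomposition}\label{sec3}
By Definition~\ref{BD}, the task is to find $B^*$.
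We first split the resource into tokens in a way that singles out $B^*$, and
then find $B^*$ by moving the tokens.

\subsection{Splitting the Resource into Tokens}
Put $L=2nW^2$ and $K=2LW^2$.
Each non-isolated vertex $u$ issues $Kw_u$ \emph{tokens}, which may be held
by any neighbor of $u$ and by no other vertex.
There are also $L$ \emph{wild tokens}, which any vertex may hold.
For a nonempty set $S$, let $c(S)$ be the number of tokens that some vertex
of $S$ may hold, and let $\rho(S)$ be this number per unit of weight:
\[
 c(S)=Kw(\Gamma(S))+L,\qquad
 \rho(S)=\frac{c(S)}{w(S)}=K\alpha(S)+\frac{L}{w(S)}.
\]
The wild tokens break ties between bottlenecks in favor of the largest one.

\begin{lemma}\label{separate}
Every nonempty set $S\neq B^*$ satisfies $\rho(S)\geq\rho(B^*)+2n$.
\end{lemma}
\begin{proof}
Distinct fractions with denominators at most $W$ differ by at least $1/W^2$.
If $S$ is a bottleneck, then $S\subsetneq B^*$, so
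$\rho(S)-\rho(B^*)=L/w(S)-L/w(B^*)\geq L/W^2=2n$.
Otherwise $\alpha(S)>\alpha(B^*)$, so
$\rho(S)-\rho(B^*)\geq K/W^2-L=L\geq 2n$.
\qed
\end{proof}

\subsection{Finding the Maximal Bottleneck}
Algorithm A keeps a nonempty set $B$ and assigns every token to a vertex that
may hold it.
If $v$ holds $y_v$ tokens, its \emph{deficit} is
\[
 d_v=\max\{0,\ \rho(B)w_v-y_v\}.
\]

\begin{table}[htbp]
\caption{Algorithm A: Move tokens across the largest gap}
\small
\centering
\begin{tabular}{r@{\ }p{0.88\textwidth}}
\hline
\multicolumn{2}{l}{\textbf{Input}: Graph $G=(V,E;w)$ with positive integer
weights.}\\
\multicolumn{2}{l}{\textbf{Output}: Its maximal bottleneck $B^*$.}\\
\hline
1:& \textbf{Set} $B:=V$, and give each token to any vertex that may hold it;\\
2:& \textbf{Sort} the $n$ current deficits together with the number $0$, and
    choose consecutive entries $h\leq h+g$ with $g$ as large as possible;\\
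3:& \textbf{If} $g<2$, \textbf{output} $B$ and stop;\\
4:& \textbf{Set} $S:=\{v: d_v>h\}$ and $t:=\lfloor g/2\rfloor$;\\
5:& \textbf{Move} $t$ tokens from $V\setminus S$ to vertices of $S$ that may
    hold them; if fewer than $t$ tokens can be so moved, move all of those;\\
6:& \textbf{If} $\rho(S)<\rho(B)$, \textbf{set} $B:=S$;\\
7:& \textbf{Go to} line 2.\\
\hline
\end{tabular}
\end{table}

The set $S$ in line 4 is nonempty, because the positive entry $h+g$ is a
deficit.
The sorted list in line 2 starts at $0$ and has $n$ gaps, each at most $g$.
Therefore
\begin{equation}\label{gap}
 d_v\leq ng\qquad\text{for all }v\in V.
\end{equation}

\begin{lemma}\label{correct}
If Algorithm A stops, then $B=B^*$.
\end{lemma}
\begin{proof}
By (\ref{gap}) and $g<2$, every vertex satisfies
$\rho(B)w_v<y_v+2n\leq y_v+2nw_v$.
The vertices of $B^*$ hold at most $c(B^*)$ tokens.
Summing over $B^*$ and dividing by $w(B^*)$ gives $\rho(B)<\rho(B^*)+2n$.
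So $B=B^*$ by Lemma~\ref{separate}.
\qed
\end{proof}

To count the iterations, we use the potential $\Phi=\sum_{v\in V}d_v^2$.
A prime marks a value at the end of an iteration.

\begin{lemma}\label{progress}
Every iteration with $g\geq2$ satisfies
$\Phi'\leq\left(1-\frac{1}{4n^3}\right)\Phi$.
\end{lemma}
\begin{proof}
We have $d_v\geq h+g\geq t$ for $v\in S$, and $d_v\leq h$ for $v\notin S$.
Line 6 gives $\rho(B')=\min\{\rho(B),\rho(S)\}$, so it increases no deficit.
Let $b_v$ be the number of tokens taken from $v\notin S$.
Then $d'_v\leq d_v+b_v$, and the $b_v$ sum to at most $t$.

We claim that $d'_v\leq d_v-r_v$ for all $v\in S$, for some numbers
$r_v\geq0$ with sum $t$.
\begin{itemize}
\item If $t$ tokens are moved, let $r_v$ be the number that $v$ receives.
The claim holds because $r_v\leq t\leq d_v$.
\item Otherwise $S$ ends up with all the tokens it may hold.
Their number is $c(S)\geq\rho(B')w(S)$, so some $z\in S$ has $d'_z=0$.
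No deficit in $S$ grows, so we can take $r_z=t$ and all other $r_v=0$.
\end{itemize}
Since $\sum r_v^2\leq t^2$ and $\sum b_v^2\leq t^2$, it follows that
\begin{align*}
 \Phi'&\leq\sum_{v\in S}(d_v-r_v)^2+\sum_{v\notin S}(d_v+b_v)^2\\
      &\leq\Phi-2t(h+g)+2th+2t^2\;=\;\Phi-2t(g-t).
\end{align*}
As $g\geq2$, we have $g/4\leq t\leq g/2$, and hence $2t(g-t)\geq g^2/4$.
Finally, $g^2\geq\Phi/n^3$ by (\ref{gap}).
\qed
\end{proof}

We can now prove the theorem of Yan and Zhu.

\begin{theorem}\label{main}
Let $G$ be a graph with $n\geq2$ vertices and positive integer weights at
most $U$.
Algorithm A finds its maximal bottleneck in $O(n^5\log(nU))$ time, and its
bottleneck decomposition can be computed in $O(n^6\log(nU))$ time.
\end{theorem}
\begin{proof}
Initially the deficits sum to at most $\rho(V)W=c(V)\leq6nW^5$, so
$\Phi\leq c(V)^2$.
An iteration that does not stop begins with $\Phi\geq g^2\geq4$.
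By Lemma~\ref{progress}, the algorithm therefore stops after
$O(n^3\log c(V))=O(n^3\log(nU))$ iterations.
By Lemma~\ref{correct}, it outputs $B^*$.

There are at most $n+1$ kinds of tokens, and we store only the number of each
kind at each vertex.
To perform line 5, choose for each kind a vertex of $S$ that may hold it, if
there is one.
Then scan the counters of these kinds outside $S$.
From each counter, transfer the smaller of its value and the number of tokens
still to be moved.
This takes $O(n^2)$ time, which also suffices for each of the other lines.
Every number used is an integer of $O(\log(nU))$ bits or a quotient of two
such integers.
This proves the first bound.

Each round of Definition~\ref{BD} deletes at least one vertex.
The decomposition thus needs at most $n$ runs of Algorithm A, each on a graph
with at most $n$ vertices and weights at most $U$.
This proves the second bound.
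\qed
\end{proof}

\section{Conclusion}\label{sec4}
For positive integer weights, the bottleneck decomposition can be computed
exactly in $O(n^6\log(nU))$ time by sorting deficits and moving tokens.
The analysis is short because improving the allocation and improving the
candidate ratio decrease the same potential.
The later step from the decomposition to a fair
allocation~\cite{WZ,YZ}, which uses one flow for each pair $(B_i,C_i)$, is
unchanged.

\begin{thebibliography}{99}
\bibitem{CX}
Chan, T.-H.H., Xue, Q.: Symmetric splendor: unraveling universally closest
refinements and Fisher market equilibrium through density-friendly
decomposition. arXiv:2406.17964 (2024)

\bibitem{DR}
Dadush, D., Ramachandran, A.: Strongly polynomial frame scaling to high
precision. arXiv:2402.04799 (2024)

\bibitem{DPSV}
Devanur, N.R., Papadimitriou, C.H., Saberi, A., Vazirani, V.V.: Market
equilibrium via a primal-dual algorithm for a convex program.
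J. ACM \textbf{55}(5) (2008)

\bibitem{D}
Dinkelbach, W.: On nonlinear fractional programming.
Management Science \textbf{13}(7), 492--498 (1967)

\bibitem{F}
Fujishige, S.: Lexicographically optimal base of a polymatroid with respect
to a weight vector. Math. Oper. Res. \textbf{5}(2), 186--196 (1980)

\bibitem{GGT}
Gallo, G., Grigoriadis, M.D., Tarjan, R.E.: A fast parametric maximum flow
algorithm and applications. SIAM J. Comput. \textbf{18}(1), 30--55 (1989)

\bibitem{GIT}
Georgiadis, L., Iosifidis, G., Tassiulas, L.: Exchange of services in
networks: competition, cooperation, and fairness. In: SIGMETRICS (2015)

\bibitem{HHS}
Hayashi, K., Hirai, H., Sakabe, K.: Finding Hall blockers by matrix scaling.
arXiv:2204.07425 (2022)

\bibitem{LSW}
Linial, N., Samorodnitsky, A., Wigderson, A.: A deterministic strongly
polynomial algorithm for matrix scaling and approximate permanents.
Combinatorica \textbf{20}(4), 545--568 (2000)

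\bibitem{NE}
Nguyen, T.D., Ene, A.: Multiplicative weights update, area convexity and
random coordinate descent for densest subgraph problems.
arXiv:2405.18809 (2024)

\bibitem{WZ}
Wu, F., Zhang, L.: Proportional response dynamics leads to market
equilibrium. In: STOC, pp. 354--363 (2007)

\bibitem{YZ}
Yan, X., Zhu, W.: A polynomial time algorithm for fair resource allocation in
resource exchange. arXiv:1905.01670 (2019). Preliminary version in FAW 2019
\end{thebibliography}
\end{document}
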